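\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\heps}{\widehat{\varepsilon}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\hD}{\widehat{\mathcal{D}}}
\newcommand{\dHH}{d_{\mathcal{H}\Delta\mathcal{H}}}

\title{Multiple Source Domain Adaptation without Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization bounds for domain adaptation are usually proved first for the underlying distributions and then transferred to samples by uniform convergence. This is how Zhao et al.\ (2017) derive the bound behind multisource domain adversarial networks. We show that their bound, with its explicit constants and for all hypotheses simultaneously, follows from the triangle inequality and two applications of Hoeffding's lemma. The reason is that the hypothesis for which the bound is worst is determined by the source sample, so the target sample has to be accurate for that one hypothesis only. Compared with existing proofs, ours needs no growth function, no Rademacher complexity and no union bound. It also gives more: with $m$ instances per domain and confidence $1-\delta$, the entire remainder can be replaced by $\sqrt{\log(1/\delta)/m}$, whatever the VC dimension and the number of sources.
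\end{abstract}

\section{Introduction}
\label{sec:intro}
Labeled data are often plentiful everywhere except in the domain where a classifier is to be used. Domain adaptation theory describes when labels from other domains can serve instead. In the model of \citet{bendavid2007,bendavid2010} and \citet{blitzer2008}, the target risk is controlled by the source risk, a divergence between the domains, and the risk of the best joint hypothesis. \citet[Thm.~3.4]{zhao2017} give a finite-sample bound of this kind for $k$ sources and design adversarial networks to minimize it. They first prove an inequality between population quantities, and then use VC theory twice, once to estimate the source risks and once to estimate the divergence. Each use contributes a remainder that grows with the VC dimension and with $k$.

In this paper, we prove the same theorem without either estimate. The bound depends on a hypothesis only through the gap between its \emph{true target} risk and its \emph{empirical source} risk. This gap does not involve the target sample. We can therefore fix the source sample, choose a hypothesis with nearly the largest gap, and use the target sample as a test set for it. The test set needs no labels, because all it has to measure is the disagreement between two hypotheses. The argument is adapted from the ghost sample of \citet{vapnik1971} and the maximum discrepancy penalty of \citet{bartlett2002}. Our observation is that in domain adaptation the target sample already serves as the ghost sample, and the empirical divergence already serves as the penalty.

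\section{Preliminary}
\label{sec:prelim}
We begin with the setting of \citet{zhao2017} and the theorem to be proved.

\paragraph{Notations} A domain consists of a distribution on $\XX$ and a labeling function $\XX\to[0,1]$. There are $k$ sources $\langle\DD_{S_i},f_{S_i}\rangle$ and one target $\langle\DD_T,f_T\rangle$. For functions $g,g':\XX\to[0,1]$ we write
\[
\eps_T(g,g'):=\EE_{\mathbf{x}\sim\DD_T}|g(\mathbf{x})-g'(\mathbf{x})|,\qquad \eps_T(g):=\eps_T(g,f_T),
\]
and likewise for each source. We draw $m$ i.i.d.\ instances from each domain, the samples being independent as usual. Their empirical distributions are $\hD_T$ and $\hD_{S_i}$, and the errors under these distributions are $\heps_T$ and $\heps_{S_i}$. Every such error satisfies the triangle inequality, since $|g-g'|$ does so pointwise. We fix a class $\HH$ of hypotheses $h:\XX\to\{0,1\}$, and make the customary assumption that suprema over $\HH$ are measurable. Logarithms are natural.

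\begin{definition}
\label{def:div}
The $\HH\Delta\HH$-divergence between two distributions is
\[
\dHH(\DD,\DD'):=2\sup_{h,h'\in\HH}\Big|\Pr_{\DD}(h\neq h')-\Pr_{\DD'}(h\neq h')\Big|.
\]
For several sources, $\dHH(\DD_T;\{\DD_{S_i}\}_{i=1}^k):=\max_{i\in[k]}\dHH(\DD_T,\DD_{S_i})$.
\end{definition}

Let $h^*\in\HH$ minimize $\eps_T(h)+\max_{i\in[k]}\eps_{S_i}(h)$, and let $\lambda$ be the minimum value. Neither depends on the samples. The main theorem of \citet{zhao2017} reads as follows.

\begin{theorem}[{\citealp[Thm.~3.4]{zhao2017}}]
\label{thm:zhao}
Suppose $\HH$ has VC dimension $d$, let $0<\delta<1$, and put
\[
a:=\log\frac{4k}{\delta}+d\log\frac{me}{d},\qquad b:=\log\frac{8k}{\delta}+2d\log\frac{me}{2d}.
\]
With probability at least $1-\delta$, every $h\in\HH$ satisfies
\begin{equation}
\label{equ:zhao}
\eps_T(h)\le\max_{i\in[k]}\heps_{S_i}(h)+\frac12\dHH(\hD_T;\{\hD_{S_i}\}_{i=1}^k)+\lambda+\sqrt{\frac{a}{2m}}+\sqrt{\frac{2b}{m}}.
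\end{equation}
\end{theorem}

The statement presupposes $a,b\ge0$. Since $b\le2a$, the remainder is $O(\sqrt{a/m})$, which is the second form given by its authors. Their derivation implicitly takes $m\ge2d$, as it applies Sauer's lemma in dimension $2d$.

\section{A Dimension-Free Bound for Multiple Source Domain Adaptation}
\label{sec:bound}
This section states a stronger bound, deduces Thm.~\ref{thm:zhao} from it, and compares the argument with earlier ones. The proof of the stronger bound takes half a page and is given in Appendix~\ref{sec:mainproof}.

\begin{theorem}
\label{thm:main}
Let $\HH$ be any hypothesis class, and fix $i\in[k]$, $m\ge1$ and $0<\delta<1$. With probability at least $1-\delta$, every $h\in\HH$ satisfies
\begin{equation}
\label{equ:main}
\eps_T(h)\le\heps_{S_i}(h)+\frac12\dHH(\hD_T,\hD_{S_i})+\lambda+\sqrt{\frac{\log(1/\delta)}{m}}.
\end{equation}
\end{theorem}

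The idea is to apply the triangle inequality through $h^*$ on the samples themselves. This leaves two sampling errors. One is in the source risk of $h^*$, which is a fixed hypothesis. The other is in the target disagreement between $h^*$ and the worst $h$, which is also a fixed hypothesis once the source sample is given. Hoeffding's lemma controls both.

\paragraph{Deduction of Thm.~\ref{thm:zhao}} Take $i=1$. The first two terms on the right of \eqref{equ:main} are at most the corresponding maxima in \eqref{equ:zhao}. If $m\ge2d/e$, and in particular if $m\ge 2d$, then $b\ge\log(1/\delta)$, so the last term of \eqref{equ:main} is at most $\sqrt{2b/m}$. This gives \eqref{equ:zhao}.\hfill$\square$

\medskip
Two side cases are treated separately, so that no generality is lost. Appendix~\ref{sec:small} shows that \eqref{equ:zhao} holds even for $m<2d/e$, a range that the original derivation does not reach. Appendix~\ref{sec:dependent} shows that for $m\ge2d$ it holds even if samples from different domains are dependent. The argument above uses neither.

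\medskip
\noindent\textbf{Remark}. Although no complexity term appears in \eqref{equ:main}, a rich class still pays for its complexity through the empirical divergence. For example, if the two samples are disjoint and $\HH$ shatters their union, then $\frac12\dHH(\hD_T,\hD_{S_i})=1$ and the bound is vacuous. What Thm.~\ref{thm:main} shows is that the complexity need not be paid for a second time. As in Thm.~\ref{thm:zhao}, the class must be chosen before the data are seen, and the divergence is the exact supremum over that class.

\paragraph{Comparison with Existing Proofs} The proof of \citet{zhao2017} combines three theorems: a population bound, a uniform deviation bound for the divergence, and a uniform deviation bound for the source risks. Besides the triangle inequality and Hoeffding's inequality, it invokes the VC inequality, Sauer's lemma, an estimate of the VC dimension of $\HH\Delta\HH$, and union bounds over the sources. Its constants also need further justification. Both deviation proofs multiply a single-hypothesis tail probability by the growth function, whereas the VC inequality quoted for that step has weaker constants. One can instead use Rademacher complexity, as \citet{mansour2009}, \citet{zhang2019} and \citet{wen2020} do for related bounds. Reaching a VC bound by that route takes symmetrization, McDiarmid's inequality, Massart's lemma and Sauer's lemma. Our proof uses only the triangle inequality, Hoeffding's lemma and Markov's inequality. No uniform convergence result is implicit in it, since it applies unchanged to classes of infinite VC dimension, for which uniform convergence can fail.

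\section{Related Work}
\label{sec:related}
Divergences induced by a hypothesis class go back to \citet{kifer2004}. Comparing $h$ with a best joint hypothesis $h^*$ by the triangle inequality is the argument of \citet{bendavid2007,bendavid2010} and \citet{blitzer2008}, and the deterministic step of our proof is that argument applied to empirical distributions. Later work allows other losses \citep{mansour2009}, fixes one of the two hypotheses in the divergence \citep{kuroki2019,zhang2019}, or weights the sources \citep{zhao2018,wen2020}; see \citet{redko2020} for a survey. The uniform finite-sample bounds in these papers contain a VC or Rademacher term in addition to the divergence. \citet{rosenfeld2023} obtain a bound under distribution shift from Hoeffding's inequality alone. It concerns a single classifier evaluated on held-out data, and it relies on an assumption about a trained critic.

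The probabilistic idea comes from learning in one domain. Choosing a bad hypothesis on one sample and testing it on a second is the first step of the symmetrization argument of \citet{vapnik1971}. Closest to our result, \citet{bartlett2002} show that the maximum discrepancy between the errors on two halves of a labeled sample bounds the generalization gap, up to a dimension-free remainder. \citet{kaariainen2005} derives generalization bounds from disagreements measured on unlabeled data. Thm.~\ref{thm:main} can be viewed as a maximum discrepancy bound whose second half is unlabeled and drawn from another distribution. We are not aware of an earlier statement of it, or of an earlier proof of Thm.~\ref{thm:zhao} that avoids uniform convergence.

\section{Conclusion}
We have given a short proof of the multisource generalization bound of \citet{zhao2017}. Because the worst hypothesis can be chosen without looking at the target sample, concentration of two sample means is enough. The same proof shows that the terms involving the VC dimension and the number of sources can be deleted from the remainder.

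\newpage
\appendix
\section{Outline}
Appendix~\ref{sec:tools} proves the one concentration estimate needed for the main argument, and Appendix~\ref{sec:mainproof} proves Thm.~\ref{thm:main}. Appendix~\ref{sec:side} treats the two side cases mentioned in Sec.~\ref{sec:bound}.

\section{Technical Tools}
\label{sec:tools}
\begin{lemma}[\citealp{hoeffding1963}]
\label{lemma:hoeffding}
Let $\bar X$ be the average of $m$ i.i.d.\ random variables with values in $[0,1]$ and mean $\mu$. Then $\EE e^{s(\bar X-\mu)}\le e^{s^2/(8m)}$ for every real $s$.
\end{lemma}
\begin{proof}
We recall the standard argument. For one of the variables $X$, let $\psi(u):=\log\EE e^{u(X-\mu)}$. Then $\psi(0)=\psi'(0)=0$, and $\psi''(u)$ is the variance of $X$ under the law reweighted in proportion to $e^{uX}$. A variable in $[0,1]$ has variance at most $1/4$, so $\psi(u)\le u^2/8$. By independence, the expectation in the lemma equals $e^{m\psi(s/m)}$.
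\end{proof}

\section{Proof of Thm.~\ref{thm:main}}
\label{sec:mainproof}
\begin{proof}
Write $S:=S_i$ and $\widehat\Delta:=\frac12\dHH(\hD_T,\hD_S)$. We have to bound
\[
Z:=\sup_{h\in\HH}\big(\eps_T(h)-\heps_S(h)\big)-\widehat\Delta-\lambda .
\]
For every $h\in\HH$, the triangle inequality and Definition~\ref{def:div} give
\begin{align*}
\eps_T(h)&\le\eps_T(h^*)+\eps_T(h,h^*),\\
\heps_T(h,h^*)&\le\heps_S(h,h^*)+\widehat\Delta\le\heps_S(h)+\heps_S(h^*)+\widehat\Delta .
\end{align*}
Adding the two lines and using $\eps_T(h^*)\le\lambda-\eps_S(h^*)$, we obtain
\begin{equation}
\label{equ:key}
\eps_T(h)-\heps_S(h)-\widehat\Delta-\lambda\ \le\ \underbrace{\eps_T(h,h^*)-\heps_T(h,h^*)}_{=:U_h}\ +\ \underbrace{\heps_S(h^*)-\eps_S(h^*)}_{=:V}.
\end{equation}

Fix the source sample and $s,\eta>0$. This fixes $V$. The supremum in the definition of $Z$ does not involve the target sample, so we can choose an $h$ that comes within $\eta$ of it before that sample is drawn. By \eqref{equ:key}, $Z\le\eta+U_h+V$ for every target sample. Let $\EE_T$ denote expectation over the target sample. Lemma~\ref{lemma:hoeffding}, applied to this one $h$, yields
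\[
\EE_T\,e^{sZ}\le e^{s\eta+sV}\,\EE_T\,e^{sU_h}\le e^{s\eta+sV}e^{s^2/(8m)}.
\]
The two ends of this chain do not involve $h$. Let $\eta\to0$, average over the source sample, and apply Lemma~\ref{lemma:hoeffding} to $V$:
\[
\EE\,e^{sZ}\le e^{s^2/(8m)}\,\EE\,e^{sV}\le e^{s^2/(4m)}.
\]
Finally, take $t=\sqrt{\log(1/\delta)/m}$ and $s=2mt$. By Markov's inequality,
\[
\Pr(Z>t)\le e^{s^2/(4m)-st}=e^{-mt^2}=\delta.\qedhere
\]
\end{proof}

\section{Details about Two Side Cases}
\label{sec:side}
We keep the notation of Appendix~\ref{sec:mainproof}, with $i=1$. In both cases it suffices to show that $Z\le\sqrt{a/(2m)}+\sqrt{2b/m}$ with probability at least $1-\delta$.

\subsection{Sample Sizes below $2d/e$}
\label{sec:small}
Suppose that $m<2d/e$ and that \eqref{equ:zhao} is still defined, i.e., $a,b\ge0$. The same argument proves \eqref{equ:zhao}, with a different estimate of the exponential moments.

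\begin{proof}
Put $t:=\sqrt{a/(2m)}$. Then
\begin{equation}
\label{equ:t}
4mt^2\ge2a-b=\log\frac{2k}{\delta}+2d\log2\ge\log\frac1\delta+me\log2 .
\end{equation}
Since $Z\le1$, we may assume $0<t<1$. Let $s:=-\log(1-t)$ and $c:=e^s-1-s>0$. If $X\in[0,1]$ has mean $\mu$, convexity gives
\begin{equation}
\label{equ:poisson}
\EE\,e^{s(X-\mu)}\le e^{-s\mu}\big(1+\mu(e^s-1)\big)\le e^{c\mu}.
\end{equation}
Let $p:=\eps_S(h^*)$ and fix the source sample. We claim that, over the target sample,
\begin{equation}
\label{equ:cond}
\Pr\nolimits_T(Z>t)\le\exp\big(sm(V-t)+cm(1-t-p)\big).
\end{equation}
If $\sup_h(\eps_T(h)-\heps_S(h))\le\lambda+t$, the left side is zero. Otherwise, for all small $\eta$, an $h$ within $\eta$ of the supremum has $\eps_T(h)>\lambda+t$, and therefore $\eps_T(h,h^*)\ge\eps_T(h)-\eps_T(h^*)>p+t$. Thus $mU_h$ is the centered sum of $m$ independent copies of $1-|h(\mathbf{x})-h^*(\mathbf{x})|$, a variable with mean less than $1-t-p$. Now \eqref{equ:cond} follows from $Z\le\eta+U_h+V$, Markov's inequality and \eqref{equ:poisson}, on letting $\eta\to0$.

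By \eqref{equ:poisson} we also have $\EE\,e^{smV}\le e^{cmp}$. Averaging \eqref{equ:cond} gives
\[
\Pr(Z>t)\le e^{-m(st-c(1-t))}=e^{-m(s-t)}.
\]
On $(0,1)$ the function $-\log(1-t)-t-4t^2$ has derivative $t/(1-t)-8t$, so it is smallest at $t=7/8$. Its value there is $3\log2-63/16$, which exceeds $-e\log2$ because $(3+e)\log2>5.7\cdot0.693>63/16$. Hence $m(s-t)\ge4mt^2-me\log2\ge\log(1/\delta)$ by \eqref{equ:t}, and $\Pr(Z>t)\le\delta$.
\end{proof}

\subsection{Dependence between Domains}
\label{sec:dependent}
Suppose that each sample is i.i.d., but that samples from different domains may be coupled arbitrarily. In this model uniform convergence cannot be avoided: for identical domains with identical samples and $\lambda=0$, \eqref{equ:zhao} is itself a one-sided VC bound. For $m\ge2d$, inequality \eqref{equ:key} reduces \eqref{equ:zhao} to a single classical symmetrization on the target sample. We use Sauer's lemma \citep{sauer1972} in its usual form: a class of VC dimension $d\geq 1$ induces at most $(en/d)^d$ labelings of $n\ge d$ points.

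\begin{proof}
If $2d\le m\le4d$, then $2b/m\ge4d/m\ge1$ and there is nothing to prove. Let $m>4d$. Write $g_h:=|h-h^*|$ and $U:=\sup_hU_h$, so that $Z\le U+V$ by \eqref{equ:key}. Let $(\mathbf{x}'_j)$ be an independent copy of the target sample $(\mathbf{x}_j)$, and let $\sigma_j$ be independent uniform signs. For $s>0$, Jensen's inequality and the symmetry of each pair $(\mathbf{x}_j,\mathbf{x}_j')$ give
\[
\EE\,e^{sU}\le\EE\sup_{h\in\HH}\exp\Big(\frac sm\sum_{j=1}^m\sigma_j\big(g_h(\mathbf{x}'_j)-g_h(\mathbf{x}_j)\big)\Big)\le\Big(\frac{2em}{d}\Big)^d e^{s^2/(2m)}.
\]
For the last step, fix the $2m$ points, bound the supremum by the sum over their labelings by $\HH$, and use $\cosh u\le e^{u^2/2}$. Markov's inequality with $s=\sqrt{2bm}$ yields
\[
\Pr\Big(U>\sqrt{2b/m}\Big)\le\Big(\frac{2em}{d}\Big)^de^{-b}=\frac{\delta}{8k}\Big(\frac{8d}{em}\Big)^d\le\frac\delta8 .
\]
By Lemma~\ref{lemma:hoeffding} and Markov's inequality, $\Pr\big(V>\sqrt{a/(2m)}\big)\le e^{-a}\le\delta/4$. The two probabilities sum to less than $\delta$, whatever the coupling.
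\end{proof}

\end{document}
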